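# Caffarelli-Type Contractions from Stochastic Interpolation When Convexity Dominates Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We use stochastic interpolation to construct Lipschitz transport maps on Riemannian manifolds of variable curvature. Let $M$ be an $n$-dimensional Cartan–Hadamard manifold that is either symmetric, or negatively pinched with two bounded derivatives of curvature, and let $K$ be its curvature scale. We show that if $\kappa$ is large compared with $nK$ and $\eta$, then every $\kappa$-log-concave measure on $M$ is a $(1+o(1))\sqrt{\eta/\kappa}$-Lipschitz image of the wrapped Gaussian of precision $\eta$ centered at its mode. The leading constant is Caffarelli's and is optimal. The error depends only on $nK/\kappa$ and $\eta/\kappa$. On hyperbolic space both restrictions on $\kappa$ are needed, up to constant factors. For curvature of either sign, we show that a $\mathrm{CD}(\rho,\infty)$ measure on a smooth convex domain in a sufficiently small ball is a $(1+o(1))/\sqrt\rho$-Lipschitz image of the standard Gaussian on $\mathbb R^n$. Neither result needs an upper bound on any derivative of the target's potential.

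## 1 Introduction

A deterministic dynamical sampler moves a particle drawn from a base measure $\mu_0$ along a velocity field until its law is a target $\mu_1$. The Lipschitz constant of the resulting map controls how errors propagate. It also transfers concentration, functional inequalities and eigenvalue bounds from $\mu_0$ to $\mu_1$. We study such maps on a complete Riemannian manifold $(M,g)$ of dimension $n\ge2$.

**Definition 1 (Log-concavity).** For $\kappa>0$, a probability measure $e^{-V}\mathrm{vol}$ is *$\kappa$-log-concave* if $V:M\to(-\infty,\infty]$ is lower semicontinuous and $s\mapsto V(x_s)-\kappa s^2/2$ is convex for every unit-speed geodesic $(x_s)$.

**Proposition 1 (Caffarelli [4]).** *On $\mathbb R^n$, the optimal transport map from $\mathcal N(0,\eta^{-1}I)$ to a $\kappa$-log-concave measure is $\sqrt{\eta/\kappa}$-Lipschitz.*

Daniels [7] proved the same bound for the flow of any isotropic linear stochastic interpolant with Gaussian base. She proposed extending the method to manifolds by combining geodesic interpolants with the Riemannian Brascamp–Lieb inequality. Whether Caffarelli's theorem has a Riemannian analogue is also the question behind conjectures of E. Milman [17], which have been disproved in their general form [2, 8]. We give two positive answers.

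We write $\nabla,\nabla^2$ for Riemannian derivatives and $D,D^2$ for derivatives in coordinates. The curvature tensor is $R$, and $\|\cdot\|$ is the operator norm of a multilinear form. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ and $\asymp$ are universal. In particular they do not depend on $n$.

Our first result concerns Cartan–Hadamard manifolds, which are simply connected with nonpositive sectional curvature. There the potential of a $\kappa$-log-concave measure has a unique minimizer, its *mode*. The *wrapped Gaussian* with center $o$ and precision $\eta$ is $(\exp_o)_\#\mathcal N(0,\eta^{-1}I)$. Its density at $x$ is
$$(\eta/2\pi)^{n/2}\exp\big(-\eta\, c(x,o)-\ell(x,o)\big),$$
where $c(x,y)=\frac12\operatorname{dist}(x,y)^2$ and $e^{\ell(x,y)}$ is the Jacobian determinant of $\exp_y$ at $\exp_y^{-1}x$.

**Definition 2 (Regular manifolds).** A Cartan–Hadamard manifold is *$K$-regular* if $\|R\|\le K$ and $\|\nabla R\|\le K^{3/2}$ on $M$, and $\|\nabla^2\ell\|\le nK$ on $M\times M$.

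Lemma 4 shows that a symmetric Cartan–Hadamard manifold with sectional curvature at least $-K$ is $CK$-regular. It proves the same for pinched negative curvature with two bounded derivatives, with a constant depending on the pinching. The class therefore contains hyperbolic spaces, spaces of positive definite matrices, and the universal cover of every closed negatively curved manifold. It is closed under products.

**Theorem 1.** *There are universal constants $\delta_0,C>0$ with the following property. Let $M$ be a $K$-regular Cartan–Hadamard manifold, let $\mu_1$ be $\kappa$-log-concave with mode $o$, and let $\mu_0$ be the wrapped Gaussian with center $o$ and precision $\eta$. If*
$$\delta:=(nK/\kappa)^{1/3}+(\eta/\kappa)^{1/2}\le\delta_0,$$
*then there is a map $T:M\to M$ with $T_\#\mu_0=\mu_1$ and*
$$\operatorname{Lip}(T)\le(1+C\delta)\sqrt{\eta/\kappa}.$$

On hyperbolic space normalized so that $\mathrm{Ric}=-g$, the hypothesis is just $\kappa\ge C\max(1,\eta)$. For comparison, the Bakry–Émery criterion needs $\kappa>1$. The next proposition, proved in Appendix B, shows that the leading constant is optimal and that the restrictions cannot be dropped. Here $\mathbb H^n$ has curvature $-1$.

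**Proposition 2.** *Let $\mu_\kappa\propto e^{-\kappa c(o,\cdot)}\mathrm{vol}$, which is $\kappa$-log-concave.*

1. *On any $K$-regular manifold, every map sending $\mu_0$ to $\mu_\kappa$ has Lipschitz constant at least $\sqrt{\eta/\kappa}$.*
2. *On $\mathbb H^n$, no Lipschitz map sends $\mu_0$ to $\mu_\kappa$ if $\eta>\kappa$. No Lipschitz map sends a finite-dimensional Euclidean Gaussian to $\mu_\kappa$.*
3. *For each $\varepsilon\in(0,1)$ there is $a>0$ such that, for all large $n$, some $(1-\varepsilon)n$-log-concave measure on $\mathbb H^n$ is not an $e^{an}$-Lipschitz image of any wrapped Gaussian with $\eta\ge1$.*

In Section 4 we allow curvature of either sign, for targets on a convex domain in a small ball. There the base is the Euclidean Gaussian, and the Bakry–Émery condition $\nabla^2V+\mathrm{Ric}\succcurlyeq\rho g$ replaces log-concavity.

Neither theorem follows by applying Proposition 1 in a chart. The coordinate Hessian of $V$ differs from $\nabla^2V$ by a term proportional to $\nabla V$, which can be arbitrarily large. The support also need not be convex in coordinates. Instead, the proof of Theorem 1 uses the following interpolant.

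**Definition 3 (Geodesic interpolant).** Let $Y\sim\mu_1$, and given $Y$ let $G$ be a standard Gaussian vector in $T_YM$. For $t\in[0,1]$ put $\alpha=1-t$ and
$$X_t=\exp_Y(\alpha G),\qquad \nu_t=\mathsf{Law}(X_t),\qquad v_t(x)=\mathbb E[\dot X_t\mid X_t=x].$$

Differentiating $\mathbb E\,\phi(X_t)$ for a test function $\phi$ gives $\partial_t\nu_t+\operatorname{div}(\nu_tv_t)=0$, as in [1]. Put $H=c+\alpha^2\ell$. For $t<1$, the law of $Y$ given $X_t=x$ and the velocity are
$$\mu_{t,x}(dy)\propto e^{-H(x,y)/\alpha^2}\mu_1(dy),\qquad v_t(x)=-\alpha^{-1}\,\mathbb E_{\mu_{t,x}}[\nabla_xc(x,Y)].\tag{1}$$
Since $c$ is jointly convex, the Brascamp–Lieb inequality shows that this flow contracts at essentially the Euclidean rate.

The difficulty is that $\nu_0$ still depends on the target. In $\mathbb R^n$ one removes this dependence by sending the noise level to infinity. In negative curvature that fails, because the exit direction of a geodesic retains information about its starting point. We therefore keep the noise finite and reach $\nu_0$ from $\mu_0$ by a second map. Angular displacements far from $o$ can be exponentially long, so we build this map to be exactly radial in the tails.

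## 2 Related Work

### 2.1 Dynamical sampling methods

Stochastic interpolants, flow matching and rectified flow are developed in [1, 13, 14]. Chen and Lipman [5] introduced geodesic flow matching on manifolds, and wrapped Gaussians are a standard base on hyperbolic space [19]. Definition 3 is a geodesic interpolant with dependent endpoints.

### 2.2 Lipschitz transport in Euclidean space

Kim and Milman [11] obtained contractions by reversing a heat flow. Their method was developed further in [16, 20]. Covariance inequalities are used to bound Jacobians in [6, 7, 16], and we follow this strategy. The minimization over $b$ in Section 3 is the Schur complement argument from Brascamp and Lieb's proof of Prékopa's theorem [3]. One step of Lemma 1 uses Moser's flow [18].

### 2.3 Lipschitz transport on manifolds

Fathi, Mikulincer and Shenfeld [9] proved dimension-free bounds on weighted manifolds when the target is a log-Lipschitz perturbation of the base; see also López-Rivera [15]. A general log-concave target is not such a perturbation.

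Aryan, Han and Zhu [2] use inverse mean curvature flow to contract a sphere onto its strictly convex counterparts in the next higher sphere, and a hemisphere onto its convex subsets. These results are sharp and concern uniform measures, with weighted versions in dimension two. Their paper also reviews the results of Serres and of Ge and Serres on nearly round spheres.

In the negative direction, Dudarov and Mikulincer [8] construct a surface with positive Bakry–Émery curvature that is not a Lipschitz image of the planar Gaussian. They also describe Aryan's spectral counterexamples to Milman's conjectures. Proposition 2(2) rests on the same kind of conflict between tails and volume growth as their example.

We know of no earlier dimension-free bound that covers all sufficiently log-concave targets on a manifold of variable curvature.

## 3 Proof of Theorem 1

We use the following form of the Brascamp–Lieb inequality, along with its classical version on $\mathbb R^n$ [3].

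**Proposition 3 (Kolesnikov–Milman [12, Theorem 1.2]).** *Let $\Omega$ be a compact, connected, orientable Riemannian domain with smooth convex boundary. Let $W$ be smooth with $A:=\nabla^2W+\mathrm{Ric}\succ0$. Under the probability measure proportional to $e^{-W}\mathbf 1_\Omega\mathrm{vol}$, every smooth $f$ satisfies*
$$\operatorname{var}[f]\le\mathbb E\big[A^{-1}(df,df)\big]=\mathbb E\sup_b\{-2\,df(b)-A(b,b)\}.$$

The second map comes from the next lemma, which we prove at the end of this section. Let $\gamma$ be the standard Gaussian density on $\mathbb R^n$, and write $B_s=\{|x|\le s\sqrt n\}$.

**Lemma 1.** *Let $g$ be a Cartan–Hadamard metric with sectional curvature at least $-k$, written in normal coordinates on $\mathbb R^n$. Let $p=e^h\gamma$ be a smooth probability density. Suppose that, for $\delta$ below a universal constant,*
$$nk\le\delta,\qquad |dh|_g\le\delta(\sqrt n+|x|)\ \text{ on }\mathbb R^n,\qquad \|D^2h\|\le\delta\ \text{ on }B_{30}.$$
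*Then there is a map $S$ with $S_\#\gamma=p$ such that $x\mapsto S(\lambda x)$ is $(1+C\delta)\lambda$-Lipschitz with respect to $g$, for every $0<\lambda\le1/2$.*

For $a\in T_xM$ and $b\in T_yM$, subscripts denote covariant derivatives on $M\times M$. The second variation formula and Rauch comparison give
$$c_{aa}+2c_{ab}+c_{bb}\ge(|a|-|b|)^2,\qquad |c_{ab}|\le|a||b|,\qquad 1\le \frac{c_{aa}}{|a|^2}\le1+K\operatorname{dist}(x,y)^2.\tag{2}$$

**Reductions.** We may assume that $\mu_1=e^{-V}\mathbf 1_\Omega\mathrm{vol}$, where $V$ is smooth and $\Omega$ is compact and convex with smooth boundary.

Indeed, by (2) the functions $\min_y\{V(y)+c(\cdot,y)/\varepsilon\}$ are finite and $\kappa/(1+\varepsilon\kappa)$-convex. They increase to $V$ as $\varepsilon\downarrow0$. On a large ball they can be uniformly approximated by smooth functions with arbitrarily small loss of convexity [10]. Restricting these to large sublevel sets gives measures of the required form. The measures converge weakly to $\mu_1$, their modes converge to $o$, and their convexity constants converge to $\kappa$. Lemma 2 passes the conclusion to the limit.

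The theorem is invariant under rescaling $g$, so we may also assume
$$\kappa=1/(4\delta^2),\qquad\text{and hence}\qquad nK\le\delta/4,\qquad \eta\le1/4.$$
Put $\rho=\kappa-nK$, so that $\nabla^2V+\mathrm{Ric}\succcurlyeq\rho g$. By (2) and $K$-regularity, $H$ is convex in $y$ and $|H_{ab}|\le2|a||b|$.

**The flow contracts.** Fix $t<1$ and a unit vector $a\in T_xM$. Expectations are under $\mu_{t,x}$. Differentiating (1) gives
$$\alpha\langle\nabla_av_t,a\rangle=-\mathbb E[c_{aa}]+\alpha^{-2}\operatorname{cov}[c_a,H_a].$$
The covariance of two functions is at most the variance of their average, which here is $f=c_a+\frac12\alpha^2\ell_a$. Apply Proposition 3 with $W=V+H/\alpha^2$, and rescale $b$:
$$\alpha^{-2}\operatorname{var}[f]\le\mathbb E\sup_b\big\{-2c_{ab}-\alpha^2\ell_{ab}-H_{bb}-\alpha^2\rho|b|^2\big\}.$$
Consequently
$$\alpha\langle\nabla_av_t,a\rangle\le-\mathbb E\inf_b\big\{c_{aa}+2c_{ab}+c_{bb}+\alpha^2(\rho|b|^2+\ell_{ab}+\ell_{bb})\big\}.$$
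We have $\ell_{ab}+\ell_{bb}\ge-nK(1+2|b|^2)$. Put $\kappa'=\kappa-3nK$. By (2), the infimum is at least
$$\min_{s}\{(1-s)^2+\alpha^2\kappa's^2\}-\alpha^2nK=\frac{\alpha^2\kappa'}{1+\alpha^2\kappa'}-\alpha^2nK.$$
Thus
$$\langle\nabla_av_t,a\rangle\le-\frac{\alpha\kappa'}{1+\alpha^2\kappa'}+\alpha nK.$$

For $t<1$ the field $v_t$ is smooth with linear growth, so its flow $f_t^v$ exists and sends $\nu_0$ to $\nu_t$. Grönwall's inequality gives
$$\operatorname{Lip}(f^v_t)\le e^{nK/2}\sqrt{\frac{1+\alpha^2\kappa'}{1+\kappa'}}.$$
Let $t\to1$ and note that $1+\kappa'\ge\kappa$. Lemma 2 yields a map $f_1^v$ with
$$(f_1^v)_\#\nu_0=\mu_1,\qquad \operatorname{Lip}(f^v_1)\le(1+\delta)/\sqrt\kappa.\tag{3}$$

**The initial law is nearly Gaussian.** Use normal coordinates at $o$, so that $|x|=\operatorname{dist}(o,x)$, and take $t=0$. Then $\nu_0=e^h\gamma$, where
$$h(x)=\log\int e^{H(x,o)-H(x,y)}\mu_1(dy).$$
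For a unit vector $a$, with expectations under $\mu_{0,x}$,
$$h_a=\mathbb E[H_a(x,o)-H_a(x,Y)],\qquad h_{aa}=\operatorname{var}[H_a]+\mathbb E[H_{aa}(x,o)-H_{aa}(x,Y)].\tag{4}$$
In particular $|dh|_g\le2\,\mathbb E|Y|$.

To bound this moment, let $W=V+H(x,\cdot)$ and $\zeta=\nabla c(o,\cdot)$. The function $H$ is nonnegative and vanishes on the diagonal. Hence $\nabla_yH(o,o)=0$ and $|\nabla_yH(x,o)|\le2|x|$. Since $o$ minimizes $V$ and $W$ is $\kappa$-convex,
$$\langle\zeta,\nabla W\rangle\ge\kappa|y|^2-2|x||y|.$$
The normal component of $\zeta$ on $\partial\Omega$ is nonnegative, so the divergence theorem and (2) give
$$\mathbb E\langle\zeta,\nabla W\rangle\le\mathbb E\operatorname{div}\zeta\le n+nK\,\mathbb E|Y|^2.$$
Therefore $\rho\,\mathbb E|Y|^2\le n+2|x|\,\mathbb E|Y|$. It follows that
$$(\mathbb E|Y|^2)^{1/2}\le C\delta(\sqrt n+|x|),\qquad |dh|_g\le C\delta(\sqrt n+|x|).$$

Proposition 3 gives $\operatorname{var}[H_a]\le4/\rho$. On $B_{30}$, the last term of (4) is $O(nK)$ by (2) and the moment bound. Hence $\|\nabla^2h\|\le C\delta$ there. By Lemma 3 the Christoffel symbols on $B_{30}$ are $O(K\sqrt n)$, so also $\|D^2h\|\le C\delta$.

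Lemma 1 now applies with $C\delta$ in place of $\delta$. The dilation $x\mapsto\sqrt\eta\,x$ sends $\mu_0$ to $\gamma$. By (3), the map $T(x)=f^v_1(S(\sqrt\eta\,x))$ proves Theorem 1. $\blacksquare$

*Proof of Lemma 1.* We first match the densities in the bulk, then match the mass of every ray, and finally rearrange along rays.

Write $x=r\theta$. For a density $q$, let $\hat q(r,\theta)$ be its density with respect to $dr\,d\theta$, where $d\theta$ is the uniform probability measure on the sphere. Stirling's formula gives $\hat\gamma(r)\asymp(r/\sqrt n)^{n-1}e^{(n-r^2)/2}$. Hence
$$\hat\gamma\ge e^{-12n}/C\ \text{ on the shell }\Sigma=B_5\setminus B_4,\qquad \hat\gamma\le Ce^{-r^2/3}\ \text{ for }r\ge4\sqrt n.\tag{5}$$
For $\xi$ tangent to the unit sphere at $\theta$, let $|\xi|_r$ be the $g$-length of the vector $r\xi$ at $r\theta$. Hessian comparison gives
$$\frac{r'}r\le\frac{|\xi|_{r'}}{|\xi|_r}\le\frac{r'}re^{\sqrt k(r'-r)}\qquad(r\le r').\tag{6}$$
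By Rauch comparison, $g\succcurlyeq I$ everywhere and $g\preccurlyeq(1+C\delta)I$ on $B_{40}$.

Integration along rays gives $|h(x)-h(0)|\le\delta(n+r^2)$. Since $\int e^h\gamma=1$, it follows that
$$|h|\le C\delta(n+r^2).\tag{7}$$

*Step 1: truncation.* Choose a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on $B_{20}$ and $0$ outside $B_{29}$, with $\|D^j\chi\|\le Cn^{-j/2}$ for $j=1,2$. Let $\psi(r)=n^{-1/2}\psi_0(r/\sqrt n)$, where $\psi_0$ is a fixed smooth probability density supported in $(4,5)$. Define
$$\tilde p=e^{\chi h}(1+\varepsilon\psi)\gamma=:e^{\tilde h}\gamma,$$
with $\varepsilon$ chosen so that $\tilde p$ has mass one. By (5) and (7),
$$\Big|\int(e^h-e^{\chi h})\gamma\Big|\le C\delta e^{-100n},\qquad\int\psi p\ge e^{-13n}/C.$$
So $|\varepsilon|\le C\delta e^{-87n}$. The function $\tilde h$ is smooth and compactly supported, with $|D\tilde h|\le C\delta\sqrt n$ and $\|D^2\tilde h\|\le C\delta$.

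*Step 2: a localized linear interpolant.* Steps 2 and 3 use Euclidean norms. Consider $\sqrt s\,G+tY$, where $s=1-t^2$ and $G\sim\gamma$, $Y\sim\tilde p$ are independent. Given that this interpolant equals $x$, the density of $Y$ is proportional to $\exp(\tilde h(y)-|y-tx|^2/2s)$. Its Poincaré constant is at most $2s$. Integration by parts shows that the velocity is
$$u_t(x)=\mathbb E[Y-tx]/s=\mathbb E[D\tilde h(Y)].$$

Let $\bar Y$ and $\bar N$ be the conditionally centered versions of $Y$ and $D\tilde h(Y)$. Then
$$Du_t=\frac ts\,\mathbb E[\bar N\bar Y^{T}],\qquad \partial_a\operatorname{div}u_t=\frac{t^2}{s^2}\operatorname{cov}\big[\langle\bar N,\bar Y\rangle,\langle a,Y\rangle\big].$$
The $y$-gradient of $\langle\bar N,\bar Y\rangle$ is $D^2\tilde h\,\bar Y+\bar N$. By the Poincaré inequality its $L^2$ norm is at most $C\delta\sqrt{ns}$. Cauchy–Schwarz and the Poincaré inequality therefore give
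$$|u_t|\le C\delta\sqrt n,\qquad\|Du_t\|\le C\delta,\qquad|D\operatorname{div}u_t|\le C\delta\sqrt{n/(1-t^2)}.$$
By the product rule, $\chi u_t$ obeys the same bounds. The last bound is integrable in $t$.

Let $S_1$ be the time-one flow of $\chi u_t$. It is a diffeomorphism equal to the identity outside $B_{29}$, with $|S_1x-x|\le C\delta\sqrt n$ and $\|DS_1-I\|\le C\delta$. Write $q=(S_1)_\#\gamma=e^{h_1}\gamma$. Along the trajectory $(x_t)$ starting from $x$,
$$h_1(S_1x)=\tfrac12\big(|S_1x|^2-|x|^2\big)-\int_0^1\operatorname{div}(\chi u_t)(x_t)\,dt.$$
Thus $|Dh_1|\le C\delta\sqrt n$, and $h_1=0$ outside $B_{29}$. Moreover $q=\tilde p$ on $B_{19}$, because trajectories ending there never leave $B_{20}$.

*Step 3: balancing the rays.* The function $m(\theta)=\int_0^\infty(\hat p-\hat q)\,dr$ has mean zero. On $B_{19}$ its integrand equals $-\varepsilon\psi\hat p$. Outside $B_{19}$, by (6) and (7), the integrand and its $\theta$-gradient are bounded by $C\delta r^2e^{C\sqrt\delta\,r^2}\hat\gamma$. By (5),
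$$\|m\|_{C^1}\le C\delta e^{-80n}.$$

Let $A$ be a random skew-symmetric matrix with $\|A\|\le\pi$ such that $e^A$ is Haar distributed on $SO(n)$. Define a vector field on the sphere by
$$w(\theta)=\mathbb E\int_0^1m(e^{sA}\theta)\,A\theta\,ds.$$
The field $A\theta$ is divergence free, so $\operatorname{div}w=\mathbb E\,m(e^A\theta)-m(\theta)=-m(\theta)$. Also $\|w\|_{C^1}\le C\|m\|_{C^1}$.

The densities $\hat q_t=\hat q+t\psi m$ therefore solve the continuity equation with angular velocity $\psi w/\hat q_t$. On $\Sigma$ we have $\hat q\ge e^{-13n}/C$ and $|D\log\hat q|\le C\sqrt n$. So $\hat q_t>0$, and both this velocity and $\log(\hat q_1/\hat q)$ have $C^1$ norm at most $C\delta e^{-60n}$.

The time-one flow $S_2$ preserves $|x|$, is the identity off $\Sigma$, and is $(1+C\delta)$-Lipschitz. It sends $q$ to $q_1=e^{h_2}\gamma$, where $|dh_2|_g\le C\delta\sqrt n$ and $|h_2|\le C\delta n$. The densities $q_1$ and $p$ agree on $B_4$ and give the same mass to every ray.

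*Step 4: radial rearrangement.* Put $P(r,\theta)=\int_r^\infty\hat p$ and $Q(r,\theta)=\int_r^\infty\hat q_1$. Define $S_3(r\theta)=\phi(r,\theta)\theta$ by
$$P(\phi,\theta)=Q(r,\theta).$$
This smooth map sends $q_1$ to $p$ and is the identity on $B_4$.

Now let $r\ge4\sqrt n$, so that also $\phi\ge4\sqrt n$. Both $-\partial_r\log\hat p$ and $-\partial_r\log\hat q_1$ equal $(1+O(\delta))\omega(r)$, where $\omega(r)=r-(n-1)/r$. The function $\Theta_r(s)=\int_r^{r+s}\omega$ is convex and vanishes at $0$. Hence $(1+O(\delta))\Theta_r(s)$ lies between $\Theta_r((1-C\delta)s)$ and $\Theta_r((1+C\delta)s)$. It follows that
$$\frac P{\hat p}(r),\ \frac Q{\hat q_1}(r)\ =\ (1+O(\delta))\,\mathcal I(r),\qquad \mathcal I(r):=\int_0^\infty e^{-\Theta_r(s)}ds\asymp\frac1r.\tag{8}$$
So $\log(P/Q)(r)=O(\delta r^2)$ and $-\partial_r\log P\asymp r$. Together these give $\phi=(1+O(\delta))r$. Then $\Theta_\phi=(1+O(\delta))\Theta_r$, and the same convexity argument gives $\mathcal I(\phi)=(1+O(\delta))\mathcal I(r)$. Therefore
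$$\partial_r\phi=\frac{P(\phi)/\hat p(\phi)}{Q(r)/\hat q_1(r)}=1+O(\delta).\tag{9}$$

For angular derivatives, (6) and (8) give
$$|\partial_\xi\log P(r)|\le Cr\int_0^\infty\delta(r+s)\,|\xi|_{r+s}\,e^{-rs/2}\,ds\le C\delta r|\xi|_r,$$
and likewise for $Q$. Differentiating the definition of $\phi$ now gives
$$|\partial_\xi\phi|\le C\delta\,|\xi|_{\max(r,\phi)}.\tag{10}$$

Set $S=S_3\circ S_2\circ S_1$, and consider the differential of $x\mapsto S(\lambda x)$.

If $\lambda x\in B_{30}$, its Euclidean norm is at most $(1+C\delta)\lambda$ and $S(\lambda x)\in B_{40}$. The comparison between $g$ and $I$ then gives the required bound.

Otherwise $S=S_3$ near $\lambda x$. Write $x=r\theta$, and note that $(1+C\delta)\lambda r\le r$. By (6), (9) and (10), the image of $a\partial_r+\xi$ has radial length at most $(1+C\delta)\lambda|a|+C\delta\lambda|\xi|_r$. Its angular length is at most $(1+C\delta)\lambda|\xi|_r$. This again gives the required bound. $\blacksquare$

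## 4 Curvature of Arbitrary Sign

In positive curvature $c$ is not jointly convex, so the previous argument does not apply. Proposition 2(2) also shows that a Euclidean base requires some restriction on the tails of the target. We restrict its support to a ball.

**Theorem 2.** *There are universal constants $\delta_0,C>0$ with the following property. Let $r$ be smaller than the injectivity radius at $o\in M$, and suppose that $\|R\|\le K$ and $\|\nabla R\|\le K^{3/2}$ on $B(o,r)$, where $K>0$. Let $\mu_1=e^{-V}\mathbf 1_\Omega\mathrm{vol}$ be a probability measure, where $\Omega\subset B(o,r)$ is a compact connected domain with smooth convex boundary, $V$ is smooth, and $\nabla^2V+\mathrm{Ric}\succcurlyeq\rho g$ with $\rho>0$. If*
$$\delta:=\Big(Kr\big(r+\sqrt{n/\rho}\,\big)\Big)^{1/2}\le\delta_0,$$
*then there is a map $T:\mathbb R^n\to M$ with $T_\#\mathcal N(0,I)=\mu_1$ and $\operatorname{Lip}(T)\le(1+C\delta)/\sqrt\rho$.*

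When $\rho$ is at least of the order $nK$, the hypothesis only asks that $r\sqrt K$ be below a constant independent of $n$. At this scale, the contraction conjectured by Milman exists up to the factor $1+C\delta$. Pulling back test functions in the min–max principle, as in [17], gives the corresponding spectral comparison.

**Corollary.** *In the setting of Theorem 2, the Neumann eigenvalues of $-\Delta+\langle\nabla V,\nabla\cdot\rangle$ on $\Omega$ satisfy*
$$\lambda_j(\mu_1)\ge(1-C\delta)\,\rho\,\lambda_j(\mathcal N(0,I))\qquad\text{for every }j.$$

To prove the theorem we run the linear interpolant in normal coordinates. Its conditional laws satisfy a Bakry–Émery bound only while the particle is close enough to $\Omega$. We therefore keep the part of each trajectory after it crosses a fixed hypersurface in space-time, and replace the earlier part using Lemma 1.

*Proof of Theorem 2.* Rescale $g$ so that $r+\sqrt{n/\rho}=\delta$. Then $r\le\delta$, $Kr=\delta$ and $\rho\ge n/\delta^2$. We work in normal coordinates with Euclidean norms. By Lemma 3, both $g-I$ and the Christoffel symbols are $O(\delta)$ on $B(o,r)$.

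Let $Y\sim\mu_1$ and $G\sim\gamma$ be independent. Put $Z_\beta=G+\beta Y$ for $\beta\ge0$, which is a linear interpolant up to scaling. Its density is $p_\beta=(2\pi)^{-n/2}e^{-F}$, where
$$F(z,\beta)=-\log\int e^{-|z-\beta y|^2/2}\mu_1(dy).$$
Below, expectations are conditional on $Z_\beta=z$. The velocity $v=\mathbb E[Y]$ satisfies $|v|\le r$ and $D_zv=\beta\operatorname{cov}[Y]$. Let $\varphi_\beta$ be its flow, so that $(\varphi_\beta)_\#\gamma=p_\beta$.

Fix a smooth function $b_0\ge1$ with $b_0(s)=1$ for $s\le30$ and $b_0(s)=s$ for $s\ge31$. Put $\beta_*(z)=\sqrt n\,b_0(|z|/\sqrt n)$. Then $\beta_*\asymp\sqrt n+|z|$, and its first two derivatives are $O(1)$.

**Covariance above the hypersurface.** Suppose $\beta\ge\beta_*(z)$. Then $|z-\beta y|\le C\beta$ on $\Omega$. The Riemannian Hessian of $y\mapsto|z-\beta y|^2/2$ is at least
$$\big(\beta^2-C\delta\beta|z-\beta y|\big)I\succcurlyeq\tfrac12\beta^2I.$$
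Put $\rho'=(1-C\delta)\rho$. Proposition 3, applied to linear functions of the coordinates, bounds $\|\operatorname{cov}[Y]\|$ by $\mathbb E[(\rho'+\beta^2-C\delta\beta|z-\beta Y|)^{-1}]$. Hence
$$\|\operatorname{cov}[Y]\|\le\frac1{\rho'+\beta^2/2},\qquad \|\operatorname{cov}[Y]\|\le\frac1{\rho'+\beta^2}+\frac{C\delta}{\beta^3}\,\mathbb E|z-\beta Y|.\tag{11}$$

**The law of the crossing point.** Along a trajectory $(z_\beta)$, the quantity $\beta-\beta_*(z_\beta)$ starts negative and has derivative
$$\tau=1-\langle D\beta_*,v\rangle=1+O(\delta).$$
So every trajectory crosses the graph of $\beta_*$ exactly once. The map $\Xi$ from the starting point to the crossing point is a diffeomorphism of $\mathbb R^n$, with
$$\Xi^{-1}(z)=\varphi_{\beta_*(z)}^{-1}(z),\qquad D\Xi^{-1}=D\varphi^{-1}_{\beta}\big|_{\beta=\beta_*(z)}\,\big(I-v\otimes D\beta_*\big).\tag{12}$$
Taking determinants shows that $p:=\Xi_\#\gamma$ has density $p_{\beta_*(z)}(z)\,\tau$. Thus $p=e^h\gamma$, where
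$$h(z)=\Psi(z,\beta_*(z))+\log\tau(z,\beta_*(z)),\qquad\Psi=|z|^2/2-F.$$

Since $|Y|\le r\le\delta$, direct differentiation gives
$$|D_z\Psi|+|\partial_\beta\Psi|+\|D_zv\|+|\partial_\beta v|\le C\delta(|z|+\beta).$$
Hence $|Dh|\le C\delta(\sqrt n+|z|)$. On $B_{30}$ we have $\beta_*=\sqrt n$ and $\tau=1$, so $D^2h=n\operatorname{cov}[Y]=O(\delta^2)$ by (11). Lemma 1 with the Euclidean metric gives a $(1+C\delta)$-Lipschitz map $S$ with $S_\#\gamma=p$.

**The flow after crossing.** Follow a trajectory from its crossing time $b=\beta_*(z)\ge\sqrt n$. At that time $F\le Cb^2$. The continuity equation and (11) give
$$\frac d{d\beta}F(z_\beta,\beta)=\operatorname{div}v\le\frac{2n}\beta.$$
The relative entropy of the conditional law with respect to $\mu_1$ equals $F-\frac12\mathbb E|z_\beta-\beta Y|^2$, and it is nonnegative. Therefore
$$\mathbb E|z_\beta-\beta Y|^2\le Cb^2\big(1+\log(\beta/b)\big),\qquad\text{so}\qquad\int_b^\infty\frac{\mathbb E|z_\beta-\beta Y|}{\beta^2}\,d\beta\le C.\tag{13}$$
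In particular, the curvature error in (11) contributes only $O(\delta)$ to $\int\|D_zv\|\,d\beta$, along every trajectory.

Define $\Phi_\beta=\beta^{-1}\varphi_\beta\circ\Xi^{-1}$. It sends $p$ to the law of $Y+G/\beta$. For $\beta\ge\beta_*(z)$, Grönwall's inequality and (11)–(13) give
$$\|D\Phi_\beta(z)\|\le\frac{1+C\delta}\beta\sqrt{\frac{\rho'+\beta^2}{\rho'}}.$$
Also $|\partial_\beta\Phi_\beta|\le\beta^{-2}\,\mathbb E|z_\beta-\beta Y|$, so $\Phi_\beta$ converges pointwise by (13). The limit $\Phi$ is $(1+C\delta)/\sqrt\rho$-Lipschitz and sends $p$ to $\mu_1$.

Since $p>0$ and $\Omega$ is closed, $\Phi$ takes its values in $\Omega$. Finally, $\exp_o$ is $(1+C\delta)$-Lipschitz on the ball of radius $r$. So $T=\exp_o\circ\,\Phi\circ S$ is the required map. $\blacksquare$

## 5 Discussion

Both maps are interpolation flows composed with the correction from Lemma 1. We make no claim about the optimal transport map, or about the geodesic interpolant with independent endpoints. We also do not know whether the factors $1+C\delta$ can be removed.

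The condition $\kappa\ge CnK$ has the right order on hyperbolic space. In higher rank it is stronger than the Bakry–Émery condition. For $m\times m$ positive definite matrices, $nK$ has order $m^2$ while the Ricci curvature has order $m$. Closing this gap would require a version of Lemma 1 in which the bulk is not a round ball. Extending Theorem 2 to large convex domains appears to require a crossing hypersurface adapted to the target.

## Appendix A: Additional Lemmas

The first lemma is standard; see [16, 20] for the Euclidean case.

**Lemma 2.** *Let $T_j:M\to M$ be $L_j$-Lipschitz with $L_j\to L$. If probability measures satisfy $\nu_j\to\nu$ and $(T_j)_\#\nu_j\to\mu$ weakly, then some $L$-Lipschitz map sends $\nu$ to $\mu$.*

*Proof.* By tightness, some fixed ball has mass above $1/2$ under every $\nu_j$ and every $(T_j)_\#\nu_j$. Each $T_j$ therefore maps a point of this ball into it. By Arzelà–Ascoli a subsequence converges locally uniformly, and the limit has the required properties. $\blacksquare$

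**Lemma 3.** *Suppose that $\|R\|\le K$ and $\|\nabla R\|\le K^{3/2}$ on a normal ball $B(o,r)$, with $Kr^2$ below a universal constant. In normal coordinates, $\|g(y)-I\|\le CK|y|^2$ and the Christoffel symbols have norm at most $CK|y|$.*

*Proof.* Trivialize $TM$ by radial parallel transport. In this frame let $E(y)$ be the differential of $\exp_o$ and $\mathcal R(y)$ the curvature. The matrix $A(t)=tE(ty)$ solves
$$A''+\mathcal R(ty)(A\,\cdot,y)y=0,\qquad A(0)=0,\quad A'(0)=I.$$
Grönwall's inequality gives $\|E-I\|\le CK|y|^2$.

The connection form in direction $a$ is $\int_0^1\mathcal R(ty)(y,A(t)a)\,dt$, which has norm at most $CK|y||a|$. Hence $\|D\mathcal R\|\le CK^{3/2}$. Differentiating the equation for $A$ in $y$ now gives
$$\|DE\|\le C(K|y|+K^{3/2}|y|^2)\le CK|y|.$$
The claims follow from $g=E^TE$ and the Koszul formula. $\blacksquare$

**Lemma 4.** *Let $M$ be a Cartan–Hadamard manifold with sectional curvature at least $-K$.*

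1. *If $M$ is symmetric, it is $CK$-regular.*
2. *Suppose the sectional curvature is at most $-\varepsilon^2K<0$, and that $\|\nabla R\|\le K^{3/2}$ and $\|\nabla^2R\|\le K^2$. Then $M$ is $C_\varepsilon K$-regular, where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Polarization gives $\|R\|\le CK$, so only $\nabla^2\ell$ needs to be bounded. Let $x_s,y_s$ be geodesics of speed at most one, and let $t\mapsto\Gamma(s,t)$ be the geodesic from $y_s$ to $x_s$. Write
$$u=\partial_t\Gamma,\qquad J=\partial_s\Gamma,\qquad Q=-R(\cdot,u)u.$$
Primes denote $\nabla_t$.

(1) Take $t\in[0,1]$. Then $\ell=\int_0^1f(u)\,dt$, where $f(u)=\log\det(\sinh\sqrt Q/\sqrt Q)$ is invariant under isometries and parallel transport. The fiber gradient $\xi=Df(u)$ is parallel in $t$. The usual second variation computation therefore gives
$$\partial_s^2\ell=\int_0^1\Big(D^2f(u)[J',J']-\langle R(J,u)\xi,J\rangle\Big)dt.$$

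By continuity we may assume that $u$ is a regular vector of a maximal flat $\mathfrak a$. The tangent space splits into $\mathfrak a$ and root spaces $\mathfrak p_\lambda$, and the splitting is parallel along the geodesic. On $\mathfrak p_\lambda$ we have $-R(\cdot,u)\tilde u=\lambda(u)\lambda(\tilde u)$ for $\tilde u\in\mathfrak a$, and $|\lambda|^2\le K$. On $\mathfrak a$,
$$f(u)=\sum_{\lambda>0}\dim(\mathfrak p_\lambda)\log\frac{\sinh\lambda(u)}{\lambda(u)}.$$
Hence $\xi\in\mathfrak a$ and $|\xi|\le n\sqrt K$, and $0\preccurlyeq D^2f\preccurlyeq nK/3$ on $\mathfrak a$.

Differentiating the equivariance of $Df$ under the isotropy group shows that $D^2f$ acts on $\mathfrak p_\lambda$ as the scalar $\sigma_\lambda=\lambda(\xi)/\lambda(u)$. The mean value theorem between $u$ and its reflection in $\ker\lambda$ gives $0\le\sigma_\lambda\le nK/3$. The component $J_\lambda$ solves $J_\lambda''=\lambda(u)^2J_\lambda$, so it contributes
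$$\sigma_\lambda\int_0^1\big(|J_\lambda'|^2+\lambda(u)^2|J_\lambda|^2\big)dt\le2\sigma_\lambda(1+|\lambda(u)|)\big(|J_\lambda(0)|^2+|J_\lambda(1)|^2\big).$$
Here $\sigma_\lambda|\lambda(u)|=|\lambda(\xi)|\le nK$. On $\mathfrak a$ the field $J$ is affine in $t$. Summing the contributions gives $0\preccurlyeq\nabla^2\ell\preccurlyeq3nK$.

(2) Rescale so that $K=1$. Constants may now depend on $\varepsilon$, and all tensor bounds are in operator norm. Put $Z=\nabla_sJ$. When $|u|\le2$, the identity $[\nabla_s,\nabla_t]=R(J,u)$ gives
$$J''=QJ,\qquad Z''=QZ+O(|J|^2+|J'|^2).\tag{14}$$
If $N=|J|+|J'|+|Z|+|Z'|$ is bounded, then $\nabla_sQ$, $\nabla_s^2Q$, $R(J,u)$ and $\nabla_s(R(J,u))$ are all $O(N)$.

*Distance at most $2$.* Take $t\in[0,1]$. At the endpoints $|J|\le1$ and $Z=0$. Since $Q\succcurlyeq0$, the maximum principle applied to (14) bounds $J$ and $Z$, and the equations then bound $J'$ and $Z'$.

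Let $A$ solve $A''=QA$ with $A(0)=0$ and $A'(0)=I$. Differentiating the first-order system for $(A,A')$ twice in $s$, Grönwall's inequality bounds its first two $s$-derivatives. Also $\|A(1)^{-1}\|\le1$. So $\ell=\log\det A(1)$ has first and second derivatives $O(n)$, and $\nabla_x^2c=A'(1)A(1)^{-1}$ has first and second derivatives $O(1)$. The same bounds then hold along any curve $(x_s,y_s)$ with bounded velocity and acceleration.

*Distance greater than $2$.* Use unit speed, with $t_0(s)\le t\le t_1(s)$. The product $\langle J,u\rangle$ is constant in $t$, so we can shift $t$ to make $J\perp u$ for all $s$. Put
$$w(t)=e^{-\varepsilon(t-t_0)/2}+e^{-\varepsilon(t_1-t)/2}.$$
The endpoint velocities are $J+\dot t_iu$, so $|J|,|\dot t_i|\le1$ there. Since $Q\succcurlyeq\varepsilon^2$ on $u^\perp$, the maximum principle gives $|J|+|J'|\le Cw$.

At the endpoints $Z+2\dot t_iJ'+\ddot t_iu=0$, and everywhere $\langle Z,u\rangle=-\langle J,J'\rangle$. So $\ddot t_i$ and the endpoint values of $Z$ are bounded. The maximum principle for the normal part of $Z$ gives $N\le Cw$.

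Let $U$ be the shape operator at $\Gamma(s,t)$ of the sphere centered at $y_s$. It acts on the bundle $u^\perp$, whose induced connection has as curvature the projection of $R(J,u)$, because $u'=0$. We have $U'+U^2=Q$. At $s=0$ we also have $\varepsilon\preccurlyeq U\preccurlyeq2$ for $t\ge t_*:=t_0(0)+1$.

By the short-distance case, $U_j=\nabla_s^jU$ is bounded at $t_*$ for $j=1,2$. Differentiating the Riccati equation gives, first for $j=1$ and then for $j=2$,
$$U_j'+UU_j+U_jU=O(w),\qquad\text{and hence}\qquad\|U_j\|\le Cw.$$
Finally,
$$\ell(x_s,y_s)=\ell(\Gamma(s,t_*),y_s)+\int_{t_*}^{t_1}\operatorname{tr}U\,dt-(n-1)\log\frac{t_1-t_0}{t_*-t_0}.$$
Since $\int w\,dt\le C$, the second $s$-derivative of each term is $O(n)$. $\blacksquare$

## Appendix B: Proof of Proposition 2

Write $|y|=\operatorname{dist}(o,y)$. As $r\to\infty$,
$$r^{-2}\log\mu_0(|x|>r)\to-\eta/2.\tag{15}$$

(1) If $T$ is an $L$-Lipschitz transport, then $\mu_\kappa(|y|>|T(o)|+Lr)\le\mu_0(|x|>r)$. Unit balls have at least Euclidean volume, so the logarithm of the left side is at least $-\kappa L^2r^2/2-C'r$ for large $r$. Here and below $C'$ is independent of $r$. By (15), $\kappa L^2\ge\eta$.

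(2) A Euclidean Gaussian is a linear image of $\mathcal N(0,\eta^{-1}I)$ with $\eta>\kappa$. So in both cases we may assume that the source satisfies (15) with $\eta>\kappa$.

Suppose a Lipschitz transport exists, and let $E_r$ be the image of the centered ball of radius $r$. Covering that ball by unit balls shows that $\mathrm{vol}(E_r)\le C'e^{(n-1)r}$. Fix $1<s<\sqrt{\eta/\kappa}$. For large $r$ the ball $B(o,sr)$ has volume at least $e^{(n-1)sr}/C'$, so at least one unit of its volume lies outside $E_r$. Hence
$$\mu_\kappa(E_r^c)\ge e^{-\kappa s^2r^2/2}/C'.$$
But $\mu_\kappa(E_r^c)$ is at most the source mass outside the ball of radius $r$. This contradicts (15).

(3) Use Klein coordinates $\xi=(\xi_1,\xi')$ in the unit ball, in which geodesics are straight lines. For small $s>0$, let $\mu_1$ be $\mu_\kappa$ with $\kappa=(1-\varepsilon)n$, conditioned on the convex cylinder $\{|\xi_1|\le4s,\ |\xi'|\le s\}$. With $t=\operatorname{artanh}|\xi|$, its Lebesgue log-density is, up to a constant,
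$$(n+1)\log\cosh t-(1-\varepsilon)nt^2/2.$$
Choose $s=s(\varepsilon)$ so that the derivative of this function is at least $\varepsilon nt/2$ on the cylinder.

The middle part $\{|\xi_1|\le s\}$ has $|\xi|\le2s$. The ends $\{|\xi_1|\ge3s\}$ have $|\xi|\ge3s$ and the same total Lebesgue volume. So the middle has mass at most $e^{-\varepsilon ns^2}$.

Let $f$ be $\xi_1/s$ truncated to $[-1,1]$. It is $1/s$-Lipschitz on $\mathbb H^n$ and locally constant where $|\xi_1|>s$. By symmetry, $\operatorname{var}_{\mu_1}[f]\ge1/2$ for large $n$.

Suppose an $L$-Lipschitz map $T$ sends a wrapped Gaussian with center $x_0$ and precision $\eta\ge1$ to $\mu_1$. The differential of $G\mapsto T(\exp_{x_0}(G/\sqrt\eta))$ has norm at most $Le^{|G|}$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
$$\tfrac12\le\frac{L^2}{s^2}\,e^{-\varepsilon ns^2/2}\big(\mathbb E\,e^{4|G|}\big)^{1/2}\le\frac{L^2}{s^2}\,e^{-\varepsilon ns^2/2+2\sqrt n+4}.$$
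Hence $L>e^{\varepsilon s^2n/8}$ for all large $n$. $\blacksquare$
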